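# Dynamic Assortment Planning Under Independent Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who offers a subset of $N$ products to each of $T$ customers and sees only what is chosen. Each customer picks the option of highest utility. The utilities are independent across options, with arbitrary unknown distributions. For Gumbel distributions with a common scale this is the multinomial logit (MNL) bandit, whose regret is at most $\tilde O(\sqrt{NT})$. We ask whether independence alone allows regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$, and show that it does not. We give a policy with regret $O(T^{1-c/\log N})$, and prove a lower bound of $T^{1-C\log\log T/\log N}$ for $N\le T\le e^{N^{1/3}}$. The policy learns the choice distributions of all $2^N$ assortments to accuracy $\epsilon$ from $N^{O(\log(1/\epsilon))}$ customers. At inverse-polynomial accuracy, this exponent is optimal up to a factor of $\log\log N$. Finally, we show that polynomially many customers suffice if the seller can display two independent copies of a product.

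## 1 Introduction

Retailers and recommender systems repeatedly decide which subset of a catalog, called an assortment, to show to a user. The standard description of the user's response is a *random utility model*: she draws a utility for each option, including the option of leaving, and takes the best one on offer. In the oldest and most common versions the utilities are independent. Gaussian noise gives the model of Thurstone (1927), and Gumbel noise gives the MNL model (McFadden 1974).

When the model is unknown, the seller has to learn it while selling. Performance is then measured by *regret*, the revenue lost relative to the best fixed assortment. Under MNL this problem is well understood (Agrawal et al. 2019, Chen and Wang 2018, Wang et al. 2018). Those results rely on the closed form that Gumbel noise gives to the choice probabilities, and a seller rarely has grounds for assuming that noise law.

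This paper keeps independence and drops all assumptions on the shapes of the distributions. Such a model is described, to accuracy $\epsilon$, by $\mathrm{poly}(N/\epsilon)$ numbers, so one might expect polynomial guarantees. However, the seller never observes a utility and has no numerical scale on which to measure one. To our knowledge, the only guarantees available for this class are those that hold for all random utility models, and they need $\exp(N^{\Omega(1)})$ customers even at constant accuracy.

Our first contribution is a procedure that learns the choice distribution of every assortment, to $\ell_1$ error $\epsilon$, from $N^{O(\log(1/\epsilon))}$ customers (Theorem 1). This is polynomial in $N$ at each fixed accuracy, and it gives regret $O(T^{1-c/\log N})$ (Corollary 1).

Our second contribution is a nearly matching lower bound (Theorem 3). Finding a single $\epsilon$-optimal assortment can take $N^{\Omega(\log(1/\epsilon)/\log\log(N/\epsilon))}$ customers, even when all utility densities lie between $1/2$ and $3/2$. In particular, no policy has regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$. The obstruction comes from the fact that a product appears at most once in an assortment: with two independent copies, the sample complexity is polynomial (Theorem 2).

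The main technical points are as follows.

1. **Aggregation by utility level.** We summarize an assortment by the utility level above which it has about $\log(1/\epsilon)$ products in expectation. After discretization this leaves only $N$ classes. No individual distribution is ever estimated.

2. **Truncated inclusion–exclusion.** Low-order inclusion–exclusion fails for choice probabilities because of customers who rank many products above the one in question. We remove these customers with a reference assortment, called a *barrier*. This gives lower bounds on the choice probabilities. When the bounds sum to nearly one, they certify their own accuracy.

3. **Averaged barriers.** An amplified average of assortments from one class is a good barrier for a constant fraction of them. Data collected near one barrier can therefore certify exponentially many assortments.

4. **Hiding an interaction among independent utilities.** For the lower bound, we perturb $q$ distributions so that the effects cancel exactly on small assortments unless all $q$ products are offered together. The surviving effect has size $(q\log N)^{-O(q)}$.

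Our results concern the number of customers. The procedures are not computationally efficient, and a doubly logarithmic gap remains between the exponents of our upper and lower bounds.

### 1.1 Related works

Agrawal et al. (2019) obtained $\tilde O(\sqrt{NT})$ regret under MNL, and Chen and Wang (2018) proved a matching lower bound under a capacity constraint. Wang et al. (2018) removed the dependence on $N$ in the unconstrained case. For Markov chain choice, Gupta and Hsu (2017) studied identification and Li et al. (2025) studied regret. All of these models are parametric. Chen et al. (2021) proved exponential lower bounds for adversarially changing MNL models, whereas our customers are i.i.d.

For general random utility models, Chierichetti et al. (2018) showed that reconstruction at very high accuracy takes exponentially many queries. Chierichetti et al. (2024) showed that assortments of size $\Theta(\sqrt N)$ are necessary and sufficient to predict each choice probability to constant error. This leads to $\exp(\tilde O(\sqrt N))$ samples.

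For independent utilities, Saha and Gopalan (2020) identify the best item when the noise terms are identically distributed. Blum et al. (2015) and Cherapanamjeri et al. (2022) learn independent bid distributions from the winners of auctions. Their learners can submit a bid or observe a price, which supplies the numerical scale that our seller lacks.

Our proofs use several existing ideas.

- Approximate inclusion–exclusion was studied by Linial and Nisan (1990).
- Sampling unresolved points and inferring a fixed fraction of the rest follows Kane et al. (2017).
- Vectors with vanishing multilinear moments were used by Chen and Moitra (2019) in a lower bound for mixtures of product distributions. Lemma 5 is a quantitative construction of that kind.
- Theorem 2 adapts the basis-growing method for weighted automata and low-rank sequence models (Beimel et al. 2000, Liu and Moitra 2025, Golowich et al. 2025).

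### 1.2 Notation and organization

We write $[N]=\{1,\dots,N\}$, with $N\ge2$, and $S_+=S\cup\{0\}$. Logarithms are natural unless a base is given. The letters $c,C$ denote positive absolute constants.

If $X$ is a sum of independent Bernoulli variables with mean $\mu$, then for $x\ge6\mu$ and integers $r\ge1$,
$$
\Pr[X=0]\le e^{-\mu},\qquad \Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge x]\le2^{-x},\qquad \mathbb E\binom Xr\le\Big(\frac{e\mu}{r}\Big)^r. \tag{1}
$$

Section 2 gives the model and the reduction to $N$ classes. Section 3 presents the policy, Section 4 the lower bound, and Section 5 concludes. Deferred proofs follow the references.

## 2 Model specification and a reduction of the assortment space

### 2.1 The independent random utility model

There are $N$ products and a no-purchase option $0$, which is always available. In period $t$ the seller offers any assortment $S_t\subseteq[N]$. A new customer draws utilities $(U_0,\dots,U_N)$ and selects the option in $(S_t)_+$ with the highest utility. The seller sees only this selection. We assume the following.

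- **(A1)** The revenues $r_1,\dots,r_N\in[0,1]$ are known.
- **(A2)** The utilities are independent, with unknown continuous distribution functions $F_0,\dots,F_N$.

A common increasing transformation of the utilities changes no choice, so we take them to lie in $[0,1]$. For $i\in S_+$, the choice probability and the expected revenue are
$$
p_i(S)=\int_0^1\prod_{j\in S_+\setminus\{i\}}F_j(u)\,dF_i(u),\qquad R(S)=\sum_{i\in S}r_ip_i(S). \tag{2}
$$
The regret of a policy is
$$
\mathrm{Regret}(T)=T\max_SR(S)-\mathbb E\sum_{t=1}^TR(S_t).
$$

A predictor $\hat p$ is *$\epsilon$-accurate* if $\sum_{i\in S_+}|\hat p_i(S)-p_i(S)|\le\epsilon$ for every $S$. Maximizing the predicted revenue then gives a $2\epsilon$-optimal assortment. By a *general* random utility model we mean any joint distribution of the utilities under which ties have probability zero.

### 2.2 Reduction to $N$ classes

For $S\subseteq[N]$ and $u\in[0,1]$, define
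$$
Z_S(u)=|\{j\in S:U_j>u\}|,\qquad H_S(u)=\mathbb EZ_S(u),\qquad W_S=\max_{j\in S_+}U_j.
$$
The function $H_S$ is continuous and nonincreasing, with $H_S(0)=|S|$ and $H_S(1)=0$. We compare two assortments through
$$
\omega_k(S,B)=\Pr[Z_B(W_S)>k].
$$
This is the probability that more than $k$ products of $B$ beat the customer's choice from $S$.

**Lemma 1.** *Assume (A2), and let $L\ge1$ be an integer. The assortments can be divided into at most $N$ classes so that $\omega_{12L}(S,S')\le2e^{-L}$ whenever $S$ and $S'$ belong to the same class.*

The classes are unknown to the seller. The policy uses only the displayed property, which can be tested from data.

## 3 A barrier-based assortment planning policy

Fix $\epsilon,\delta\in(0,1/2]$. Define the absolute constants
$$
C_0=\sum_{\ell\ge1}4^{\ell+1}\exp\big(9/8-2^{\ell-4}\big),\qquad A=\lceil8C_0^2\rceil,
$$
and the parameters
$$
L=\lceil\log(43/\epsilon)\rceil,\qquad \eta=e^{-L},\qquad k=150AL,\qquad d=2(k+1),\qquad \rho=k+d.
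$$
Thus $\rho=O(\log(1/\epsilon))$. We have not optimized the constants.

### 3.1 Lower bounds on choice probabilities

For an assortment $S$, a barrier $B\subseteq[N]$ and an option $i\in S_+$, let
$$
\underline p_i(S,B)=\mathbb E\left[\mathbf 1\{U_i\ge U_0\}\,\mathbf 1\{Z_B(U_i)\le k\}\sum_{s=0}^{d-1}(-1)^s\binom{Z_S(U_i)}{s}\right]. \tag{3}
$$
The sum is the truncated inclusion–exclusion formula for the event that no product of $S$ beats $i$. The second indicator discards customers who rank $i$ too low. Define the *deficit*
$$
D(S,B)=1-\sum_{i\in S_+}\underline p_i(S,B).
$$

**Lemma 2.** *In every general random utility model, $\underline p_i(S,B)\le p_i(S)$, and hence*
$$
\sum_{i\in S_+}|p_i(S)-\underline p_i(S,B)|=D(S,B).
$$
*Moreover, with $Y=|\{i\in S:Z_B(U_i)\le k\}|$,*
$$
D(S,B)\le\omega_k(S,B)+\mathbb E\binom Yd. \tag{4}
$$

To *survey* $B$ is to offer repeatedly every assortment that differs from $B$ in at most $\rho$ products. A survey is *accurate* if all its empirical choice probabilities are within $\eta(2N+2)^{-\rho}$ of the truth. By Hoeffding's inequality and a union bound, $N^{O(L)}\log(2/\delta')$ customers make a survey accurate with probability at least $1-\delta'$.

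**Lemma 3.** *The following hold in every general random utility model.*

1. *An accurate survey of $B$ gives estimates $\hat p_i(S,B)$ satisfying $\sum_{i\in S_+}|\hat p_i(S,B)-\underline p_i(S,B)|\le\eta$, simultaneously for all $S$.*
2. *An accurate survey of $S\cup S'$ gives an estimate $\hat\omega(S,S')$ within $\eta$ of $\omega_{12L}(S,S')$.*

Part 1 applies to every $S$, however far it is from $B$.

The procedure keeps a collection $\mathcal U$ of uncertified assortments. In each round it samples from $\mathcal U$, finds a large group of mutually comparable samples, and averages them into a barrier.

> **Algorithm 1.** Let $\mathcal U$ contain all assortments, and let $m=4N(N+2)$. Repeat the following until $\mathcal U$ is empty, for at most $J=\lceil96N(N+\log(2/\delta))\rceil$ rounds. Run each survey with $\delta'=\delta/(2J(m^2+1))$.
>
> 1. Draw $S^1,\dots,S^m$ independently and uniformly from $\mathcal U$.
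> 2. For each ordered pair $(a,b)$, survey $S^a\cup S^b$ and compute $\hat\omega(S^a,S^b)$.
> 3. Find a largest sublist $\mathcal A$ of the samples in which every ordered pair has $\hat\omega\le3\eta$. If it is empty, end the round.
> 4. Let $a_j$ be the fraction of members of $\mathcal A$ that contain $j$. Form $B$ by including each $j$ independently with probability $\min\{1,Aa_j\}$.
> 5. Survey $B$. For every $S\in\mathcal U$ with $\sum_{i\in S_+}\hat p_i(S,B)\ge1-41\eta$, set $\hat p_i(S)=\hat p_i(S,B)$ for all $i\in S_+$ and remove $S$ from $\mathcal U$.
>
> Return $\hat p$ if $\mathcal U$ is empty. Otherwise report failure.

### 3.2 Sample complexity and regret analysis

**Theorem 1.** *Algorithm 1 uses at most $N^{C\log(1/\epsilon)}\log^2(2/\delta)$ customers and has the following properties.*

*(a) Under (A2), it returns an $\epsilon$-accurate predictor with probability at least $1-\delta$.*

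*(b) Under any general random utility model, the probability that it returns a predictor that is not $\epsilon$-accurate is at most $\delta$.*

**Corollary 1.** *Under (A1) and (A2), for every $N\ge2$ and $T\ge1$ there is a policy with*
$$
\mathrm{Regret}(T)\le4\,T^{1-c/\log N}.
$$

By part (b), independence is needed only to guarantee that the procedure finishes. The main step toward that guarantee is the next lemma.

**Lemma 4.** *Assume (A2). Let $\mathcal A$ be a nonempty finite list of assortments with $\omega_{12L}(S,S')\le4\eta$ for all $S,S'\in\mathcal A$, and draw $B$ as in Step 4. Then at least half of the members $S$ of $\mathcal A$ satisfy $\mathbb E_BD(S,B)\le10\eta$.*

*Proof of Theorem 1.* There are at most $J(m^2+1)$ surveys, which gives the bound on the number of customers. All of them are accurate with probability at least $1-\delta/2$. In that case, an assortment removed in Step 5 has deficit at most $42\eta$. By Lemmas 2 and 3, its prediction has $\ell_1$ error at most $43\eta\le\epsilon$. This proves (b).

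For (a), let $\mathcal C_B=\{S:D(S,B)\le40\eta\}$. An accurate survey of $B$ removes all of $\mathcal C_B\cap\mathcal U$. Fix a round and condition on the past.

Suppose the surveys in Step 2 are accurate. Some class from Lemma 1 contains at least $m/N$ samples, and these pass the test in Step 3. Hence $|\mathcal A|\ge m/N$, and $\mathcal A$ satisfies the hypothesis of Lemma 4.

Deficits are nonnegative. By Markov's inequality, with probability at least $1/2$ over $B$, the average deficit of the members supplied by Lemma 4 is at most $20\eta$. At least half of those members then lie in $\mathcal C_B$. So $\mathcal C_B$ contains at least $m/(4N)$ of the samples.

Next consider any fixed $B$ with $|\mathcal C_B\cap\mathcal U|<|\mathcal U|/(24N)$. By (1), the probability that $\mathcal C_B$ contains at least $m/(4N)=N+2$ samples is at most $2^{-N-2}$. The probability that this happens for some such $B$ is therefore at most $1/4$.

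Consequently, the probability that a round has only accurate surveys but removes less than a $1/(24N)$ fraction of $\mathcal U$ is at most $3/4$. Let $\Phi$ equal $|\mathcal U|$ if all surveys so far are accurate, and zero otherwise. Each round multiplies $\mathbb E\Phi$ by at most $1-1/(96N)$. After $J$ rounds,
$$
\Pr[\Phi\ge1]\le2^Ne^{-J/(96N)}\le\delta/2.
$$
Adding the probability of an inaccurate survey proves (a). ∎

*Proof of Corollary 1.* Take $\epsilon=\delta=T^{-c/\log N}$. If $\epsilon>1/2$, the claim follows from $\mathrm{Regret}(T)\le T$. Otherwise run Algorithm 1 and then offer an assortment of highest predicted revenue, or any assortment after a failure.

Exploration takes $N^{O(\log(1/\epsilon))}=T^{O(c)}$ periods. For small enough $c$, this is at most $\sqrt T\le\epsilon T$. The regret is at most $\epsilon T+2\epsilon T+\delta T$. ∎

### 3.3 Offering a product twice

In some applications an option can be instantiated more than once. For example, a platform comparing generative models can show two independently sampled outputs of the same model. Suppose the seller may offer up to two copies of each product, each with its own independent utility drawn from $F_j$.

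**Theorem 2.** *Under (A2), if two copies are allowed, then $\mathrm{poly}(N,1/\epsilon)\log(2/\delta)$ customers suffice to obtain an $\epsilon$-accurate predictor with probability at least $1-\delta$.*

Exploring and then committing now gives regret $\mathrm{poly}(N)\,T^{1-c}$ against the best ordinary assortment. The next section shows that this is impossible with single copies.

## 4 A lower bound on regret and sample complexity

**Theorem 3.** *Let $N$ be larger than an absolute constant. Set $r_1=1$ and $r_2=\dots=r_N=1/2$, and consider independent utilities whose densities on $[0,1]$ lie in $[1/2,3/2]$.*

*(a) Let $e^{-N^{1/3}}\le\epsilon\le(\log N)^{-C}$. A procedure that returns an $\epsilon$-optimal assortment with probability at least $2/3$ on all these instances needs a budget of at least*
$$
N^{c\log(1/\epsilon)/\log\log(N/\epsilon)}
$$
*customers.*

*(b) Let $N\le T\le e^{N^{1/3}}$. For every policy, one of these instances has*
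$$
\mathrm{Regret}(T)\ge T^{1-C\log\log T/\log N}.
$$

**Remark 1 (Polynomial guarantees).** Fix $a,b>0$. Taking $T$ to be a sufficiently large fixed power of $N$ in part (b) rules out regret $O(N^aT^{1-b})$.

**Remark 2 (The remaining gap).** At $\epsilon=1/N$, both learning and optimization have sample complexity between $N^{\Omega(\log N/\log\log N)}$ and $N^{O(\log N)}$. Section 4.3 shows that the upper bound is tight among procedures with the robustness property of Theorem 1(b).

### 4.1 Construction of the hard distributions

Fix an integer $q$ with $2\le q\le N^{1/3}$, and put
$$
M=\lceil20q\log_2N\rceil,\qquad X=256M^8q^4.
$$
For large $N$ we have $2M\le\sqrt N$. The construction combines two cancellation properties.

**Lemma 5.** *There are vectors $y^1,\dots,y^{q^2}\in[-1/2,1/2]^q$ such that, for every nonempty $I\subseteq[q]$,*
$$
\sum_{b=1}^{q^2}\prod_{j\in I}y^b_j=
\begin{cases}
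0,&I\ne[q],\\
-q(16q^2)^{-q},&I=[q].
\end{cases}
$$

**Lemma 6.** *There are disjoint nonempty sets $P_1,\dots,P_{q^2}\subseteq[X]$ such that, for every polynomial $f$ of degree at most $M$, the sum $\sum_{x\in P_b}f(x)$ does not depend on $b$.*

Divide $[0,1/2]$ into $X$ equal cells. Let $\tau_x$ be the tent function supported on the $x$-th cell, with slopes $\pm1$ and height $1/(4X)$.

Choose a hidden set $K\subseteq[N]$ with $|K|=q$ and $1\in K$, and index the coordinates of the vectors $y^b$ by $K$. Define
$$
g_j(u)=\sum_{b=1}^{q^2}y_j^b\sum_{x\in P_b}\tau_x(u)\quad(j\in K),\qquad g_j=0\quad(j\notin K),\qquad F_j(u)=u+g_j(u). \tag{5}
$$
The tents have disjoint interiors, so each $F_j$ is a distribution function with density in $[1/2,3/2]$.

In the *null model* all utilities are uniform, and $p_i(S)=1/(|S|+1)$. We say that $S$ *reveals* $K$ if $K\subseteq S$ and $|S|\le M$.

**Lemma 7.** *Let $\Delta=(2M)^{-14(q+1)}$. In the model (5), the following hold.*

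1. *If $S$ does not reveal $K$, its choice distribution is within total variation distance $2^{-M}$ of the null distribution.*
2. *If $S$ does not reveal $K$, then $R(K)-R(S)\ge\Delta/4$.*

### 4.2 Reduction to a random hidden set

Let $K$ consist of product 1 and a uniformly random $(q-1)$-subset of the other products. Consider a policy that makes $n\le N^{(q-1)/2}/4$ offers.

Under the null model its offers are independent of $K$. Each one reveals $K$ with probability at most
$$
\Big(\frac{M}{N-1}\Big)^{q-1}\le N^{-(q-1)/2}.
$$
So the null run contains a revealing offer with probability at most $1/4$.

Couple the null run with the run under (5). Use the same internal randomness, and couple the customer's choices optimally for as long as the histories agree. By Lemma 7, the probability that the runs first separate at a non-revealing offer is at most $n2^{-M}\le1/4$. Therefore
$$
\Pr[\text{the two runs coincide and no offer reveals }K]\ge1/2. \tag{6}
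$$

*Proof of Theorem 3.* For (a), take
$$
q=\left\lfloor\frac{c'\log(1/\epsilon)}{\log\log(N/\epsilon)}\right\rfloor
$$
with $c'$ a small constant. If $C$ is large enough, the assumed range of $\epsilon$ gives $4\le q\le N^{1/3}$. Since $\log(2M)=O(\log\log(N/\epsilon))$, a small enough $c'$ also gives $\Delta/4>\epsilon$.

Count the returned assortment as one more offer. By (6) and Lemma 7, a procedure with budget at most $N^{(q-1)/2}/4-1$ fails with probability at least $1/2$ for some $K$. This proves (a).

For (b), take $q=1+\lceil2\log(4T)/\log N\rceil$. Then $T\le N^{(q-1)/2}/4$, and
$$
q\le\frac{6\log T}{\log N}\le N^{1/3},\qquad M=O(\log T).
$$
By (6) and Lemma 7, the regret averaged over $K$ is at least
$$
\frac{T\Delta}{8}\ge T\exp\Big(-C\,\frac{\log T}{\log N}\log\log T\Big).
$$
This proves (b). ∎

### 4.3 A tight bound for robust procedures

**Proposition 1.** *Let $N$ be large and $e^{-N^{1/3}}\le\epsilon\le10^{-3}$. A procedure satisfying both (a) and (b) of Theorem 1 with $\delta=1/5$ needs $N^{\Omega(\log(1/\epsilon))}$ customers.*

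*Proof.* Take $q=\lfloor\log_{16}(1/(3\epsilon))\rfloor$, so that $2\le q\le N^{1/3}$. Let $\sigma$ equal $1$ on $[0,1/4)$, $-1$ on $[1/4,1/2)$ and $0$ elsewhere. Replace (5) by the general random utility model with joint density $1+\prod_{j\in K}\sigma(u_j)$ on $[0,1]^{N+1}$.

If $K\not\subseteq S$, the utilities in $S_+$ have the null distribution. The perturbation only rearranges the hidden utilities within $[0,1/2]^K$. It can therefore affect the choice only when all utilities in $S_+$ are below $1/2$, which has probability $2^{-|S|-1}$. Thus part 1 of Lemma 7 still holds, and so does (6).

On the other hand, $p_0(K)$ exceeds its null value by
$$
\int_0^1\Big(\int_0^u\sigma\Big)^qdu=\frac{2\cdot4^{-q-1}}{q+1}\ge16^{-q}\ge3\epsilon.
$$
Hence no predictor is $\epsilon$-accurate for both models.

Suppose the budget is at most $N^{(q-1)/2}/4$. By (6) and property (a), for some $K$ the procedure returns a predictor that is accurate for the null model with probability at least $1/2-1/5$. This contradicts property (b). ∎

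## 5 Conclusions

Independence of utilities makes assortment learning polynomial at every fixed accuracy and quasi-polynomial in general. It does not allow regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ unless products can be repeated.

Three questions remain. The first is to close the doubly logarithmic gap in the exponent. By Proposition 1, a better upper bound would have to rely on independence for correctness as well as for termination. The second is to achieve a running time comparable to the sample complexity. The third is whether polynomial guarantees hold when all utilities are shifts of one unknown noise distribution, a case our lower bound does not cover.

# Proofs of Statements

## EC.1 Proof of Lemma 1

Choose $1=\theta_0\ge\theta_1\ge\dots\ge\theta_N=0$ with $H_{[N]}(\theta_a)=a$. Since $H_{[N]}=H_S+H_{[N]\setminus S}$ and both terms are monotone, every $H_S$ grows by at most one from $\theta_{a-1}$ to $\theta_a$.

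Assign $S$ to the least $a\in[N]$ with $H_S(\theta_a)\ge L$, or to $a=N$ if there is none. Let $S$ and $S'$ both have class $a$.

We have $\Pr[W_S\le\theta_a]\le e^{-L}$, because either $H_S(\theta_a)\ge L$ and (1) applies, or $\theta_a=0$. We also have $H_{S'}(\theta_a)\le L+1\le2L$. If $W_S>\theta_a$, then $Z_{S'}(W_S)\le Z_{S'}(\theta_a)$. By (1),
$$
\omega_{12L}(S,S')\le e^{-L}+\Pr[Z_{S'}(\theta_a)>12L]\le e^{-L}+2^{-12L}\le2e^{-L}.\qquad∎
$$

## EC.2 Proof of Lemma 2

Because $d$ is even,
$$
\sum_{s=0}^{d-1}(-1)^s\binom zs=
\begin{cases}
1,&z=0,\\
-\binom{z-1}{d-1},&z\ge1.
\end{cases}
$$
The integrand in (3) is thus at most $\mathbf 1\{U_i\ge U_0,\ Z_S(U_i)=0\}$, whose expectation is $p_i(S)$. Together with $\sum_{i\in S_+}p_i(S)=1$, this gives the first two claims.

Now fix the utilities and sort $S_+$ in decreasing order. The options that satisfy both indicators in (3) form an initial segment, of some length $Y'\le Y+1$. Option 0 can only be the last member of this segment. The values $Z_S(U_i)$ along the segment are therefore $0,1,\dots,Y'-1$.

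The segment is empty exactly when $Z_B(W_S)>k$. If it is nonempty, the integrands sum over $i$ to
$$
1-\sum_{z=1}^{Y'-1}\binom{z-1}{d-1}=1-\binom{Y'-1}{d}\ge1-\binom Yd.
$$
Taking expectations gives (4). ∎

## EC.3 Proof of Lemma 3

For an option $i$ and disjoint $P,Q\subseteq[N]\setminus\{i\}$, let $\pi_i(P,Q)$ be the probability that $U_i\ge U_0$, that every product of $P$ beats $i$, and that $i$ beats every product of $Q$. Inclusion–exclusion gives
$$
\pi_i(P,Q)=\sum_{P'\subseteq P}(-1)^{|P'|}\,p_i\big((Q\cup P'\cup\{i\})\setminus\{0\}\big). \tag{7}
$$
Set $\pi_i(P,Q)=0$ if $P$ and $Q$ intersect.

In (3), split according to the exact set $P_1$ of products in $B$ that beat $i$, and write each binomial coefficient as a count of subsets. This gives
$$
\underline p_i(S,B)=\sum_{\substack{P_1\subseteq B\setminus\{i\}\\|P_1|\le k}}\ \sum_{\substack{P_2\subseteq S\setminus\{i\}\\|P_2|<d}}(-1)^{|P_2|}\,\pi_i\big(P_1\cup P_2,\ B\setminus(P_1\cup\{i\})\big).
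$$
After substituting (7), every assortment that occurs differs from $B$ in at most $k+(d-1)+1=\rho$ products. Over all $i$ there are at most $(N+1)^{1+k+(d-1)}2^\rho=(2N+2)^\rho$ terms, each with coefficient $\pm1$. Replacing probabilities by empirical frequencies proves part 1.

Similarly,
$$
1-\omega_{12L}(S,S')=\sum_{i\in S_+}\ \sum_{\substack{P\subseteq S'\setminus S\\|P|\le12L}}\pi_i\big(P,\ (S\cup S')\setminus(P\cup\{i\})\big).
$$
By (7), this is a signed sum of at most $(2N+2)^\rho$ choice probabilities, on assortments that differ from $S\cup S'$ in at most $12L\le\rho$ products. This proves part 2. ∎

## EC.4 Proof of Lemma 4

We bound the two terms of (4). Probabilities are taken over both the utilities and $B$. For fixed $u$, the variables $\mathbf 1\{j\in B,\ U_j>u\}$ are independent, so (1) applies to their sums.

**Step 1: the barrier rarely discards the winner.** Choose $u^*$ with $\max_{S'\in\mathcal A}H_{S'}(u^*)=25L$. If there is no such point, put $u^*=0$. We claim that
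$$
\Pr[W_S\le u^*]\le8\eta\qquad\text{for all }S\in\mathcal A.
$$
This is clear if $u^*=0$. Otherwise let $S'$ attain the maximum. If $H_{S\cap S'}(u^*)\ge L$, the claim follows from (1).

In the remaining case $H_{S'\setminus S}(u^*)\ge24L$. The event $Z_{S'\setminus S}(u^*)>12L$ then has probability at least $1/2$, and it is independent of $W_S$. Hence
$$
\tfrac12\Pr[W_S\le u^*]\le\omega_{12L}(S,S')\le4\eta,
$$
which proves the claim.

The mean of $Z_B(u^*)$ is at most $A$ times the average of $H_{S'}(u^*)$ over $\mathcal A$. It is therefore at most $25AL=k/6$. For every $S\in\mathcal A$,
$$
\mathbb E_B\,\omega_k(S,B)\le\Pr[W_S\le u^*]+\Pr[Z_B(u^*)>k]\le8\eta+2^{-k}\le9\eta. \tag{8}
$$

**Step 2: the barrier dominates half of the list at every scale.** Let $G=\{j:Aa_j\ge1\}$, so that $G\subseteq B$ always. Put
$$
h(u)=\mathbb EZ_{B\setminus G}(u)=\frac{A}{|\mathcal A|}\sum_{S\in\mathcal A}H_{S\setminus G}(u).
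$$
For $\ell\ge1$, choose $u_\ell>0$ with $h(u_\ell)=2^\ell d$ if $h(0)>2^\ell d$. Otherwise put $u_\ell=0$. Call $S\in\mathcal A$ *good* if
$$
H_{S\setminus G}(u_\ell)\le\frac{2\cdot4^\ell d}{A}\qquad\text{for all }\ell\ge1. \tag{9}
$$
By Markov's inequality, the condition at $\ell$ fails for at most a fraction $2^{-\ell-1}$ of the list. So at least half of the members are good.

**Step 3: the truncation error is small for good members.** Fix a good $S$, and let $Y^\circ=|\{i\in S\setminus G:Z_B(U_i)\le k\}|$. At most $k+1$ products of $B$ satisfy $Z_B(U_i)\le k$. Since $G\subseteq B$, we get $Y\le d/2+Y^\circ$. Vandermonde's identity then gives
$$
\mathbb E\binom Yd\le2^{d/2}\max_{d/2\le r\le d}\mathbb E\binom{Y^\circ}{r}. \tag{10}
$$

Let $\ell^*$ be the first $\ell\ge1$ for which $u_\ell=0$ or $Z_{B\setminus G}(u_\ell)>k$. Almost surely, every product counted by $Y^\circ$ has utility above $u_{\ell^*}$. Thus $Y^\circ\le Z_{S\setminus G}(u_{\ell^*})$.

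For $\ell\ge2$, the event $\ell^*\ge\ell$ requires $u_{\ell-1}>0$ and $Z_{B\setminus G}(u_{\ell-1})\le k$. This count then has mean $2^{\ell-1}d\ge2k$. By (1), for all $\ell\ge1$,
$$
\Pr[\ell^*\ge\ell]\le\exp\big((1/8-2^{\ell-4})d\big). \tag{11}
$$
By (1) and (9), for $d/2\le r\le d$,
$$
\mathbb E\binom{Z_{S\setminus G}(u_\ell)}{r}\le\Big(\frac{e\,4^{\ell+1}}{A}\Big)^r\le A^{-d/2}\big(e\,4^{\ell+1}\big)^d. \tag{12}
$$

Harris's inequality (Harris 1960) states that a bounded nondecreasing function and a bounded nonincreasing function of independent real random variables have nonpositive covariance. For fixed $B$, the indicator of $\ell^*\ge\ell$ is nonincreasing in the utilities. The binomial coefficient in (12) is nondecreasing in the utilities and does not depend on $B$. Therefore
$$
\mathbb E\binom{Y^\circ}{r}\le\sum_{\ell\ge1}\Pr[\ell^*\ge\ell]\;\mathbb E\binom{Z_{S\setminus G}(u_\ell)}{r}
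\le A^{-d/2}\sum_{\ell\ge1}\Big(4^{\ell+1}e^{9/8-2^{\ell-4}}\Big)^d\le A^{-d/2}C_0^d.
$$
Since $A\ge8C_0^2$, inequality (10) gives $\mathbb E\binom Yd\le2^{-d}\le\eta$. Combining this with (4) and (8) completes the proof. ∎

## EC.5 Proof of Theorem 2

We treat each option $i$ separately. Let $d\mu=F_0\,dF_i$ if $i\ge1$, and $d\mu=dF_0$ if $i=0$. This measure has no atoms and has mass at most one.

For $S\subseteq[N]\setminus\{i\}$, put $\phi_S=\prod_{j\in S}F_j\in L^2(\mu)$. By (2), the quantities to be predicted are $\langle\phi_S,1\rangle$. The inner product $\langle\phi_S,\phi_{S'}\rangle$ is the probability that $i$ is chosen when it is offered with the multiset union of $S$ and $S'$. With two copies, all these inner products can be estimated directly.

Let $\xi=\epsilon/(4N(N+1))$. Call a function *novel* for a list of functions if it is farther than $\xi$ from every linear combination of the list whose coefficient vector has Euclidean norm at most one.

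**Step 1: few monotone functions can be successively novel.** Suppose $f_1,\dots,f_n$ are nondecreasing functions with values in $[0,1]$, each novel for its predecessors. Let $\Gamma$ be their Gram matrix. Taking successive Schur complements,
$$
\det(I+\Gamma/\xi^2)=\prod_{a=1}^n\left(1+\min_\alpha\Big\{\xi^{-2}\Big\|f_a-\sum_{b<a}\alpha_bf_b\Big\|^2+\|\alpha\|_2^2\Big\}\right)\ge2^n.
$$

For an upper bound we split off a finite-dimensional part, as in Vakili et al. (2021). Divide $[0,1]$ into $s=\lceil4/\xi^2\rceil$ intervals of $\mu$-measure at most $1/s$, and project onto the functions that are constant on each interval. The oscillations of $f_a$ over the intervals sum to at most one, so its residual has squared norm at most $1/s$.

Hence $\Gamma=\Gamma_1+\Gamma_2$, where both matrices are positive semidefinite, $\Gamma_1$ has rank at most $s$ and trace at most $n$, and $\Gamma_2$ has trace at most $n/s$. It follows that
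$$
2^n\le\det(I+\Gamma_1/\xi^2)\det(I+\Gamma_2/\xi^2)\le(1+n/\xi^2)^s\,e^{n/4}.
$$
Thus $n\le n_1$ for some $n_1=O(\xi^{-2}\log(1/\xi))$. Put $n_0=1+Nn_1$.

**Step 2: certificates.** Maintain a list $S^1=\emptyset,S^2,\dots,S^n$ of subsets of $[N]\setminus\{i\}$, with $n\le n_0$. Write $\psi_j(\alpha)=\sum_a\alpha_a\phi_{S^a\cap[j]}$.

Let $\alpha^0=(1,0,\dots,0)$. For a set $S$ and vectors $\alpha^1,\dots,\alpha^N$ in the unit ball of $\mathbb R^n$, define
$$
E_j=\big\|\psi_j(\alpha^j)-F_j^{\mathbf 1\{j\in S\}}\psi_{j-1}(\alpha^{j-1})\big\|^2,\qquad j\in[N].
$$
Whatever $S$ is, these quadratic forms involve only inner products from a fixed collection of $O(Nn^2)$ pairs $\langle\phi_P,\phi_Q\rangle$. Estimate each of these, and each $\langle\phi_{S^a},1\rangle$, to accuracy $\xi^2/(4n_0)$. The coefficients inside each norm have $\ell_1$ norm at most $2\sqrt n$, so every $E_j$ is then known to within $\xi^2$.

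Call $S$ *certified* if some choice of $\alpha^1,\dots,\alpha^N$ makes every estimated $E_j$ at most $5\xi^2$. Then every true $E_j$ is at most $6\xi^2$. Multiplication by $F_j$ is a contraction and $\psi_0(\alpha^0)=1$, so induction on $j$ gives
$$
\|\psi_N(\alpha^N)-\phi_S\|\le3N\xi.
$$
The estimate of $\langle\psi_N(\alpha^N),1\rangle$ therefore predicts $\langle\phi_S,1\rangle$ to within $4N\xi=\epsilon/(N+1)$.

**Step 3: termination.** While some $S$ is uncertified, append it to the list and estimate the new inner products.

Suppose that, for every $j$, the function $\phi_{S\cap[j]}$ is not novel for the list $(\phi_{S^a\cap[j]})_a$. The corresponding coefficient vectors give $E_j\le4\xi^2$ for all $j$, so $S$ is certified. Each appended set is therefore novel at some $j$. By Step 1 this happens at most $n_1$ times for each $j$, so the list never grows beyond $n_0$.

Over all options $i$, we estimate $O(N^2n_0^2)$ probabilities to accuracy $\xi^2/(4n_0)$. Hoeffding's inequality and a union bound give the stated number of customers. Summing the errors over $i$ shows that the predictor is $\epsilon$-accurate. ∎

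## EC.6 Proof of Lemma 5

Let $z_a=\cos((2a-1)\pi/(2q))$ for $a\in[q]$. In terms of the Chebyshev polynomials $T_r$, the Lagrange basis for these nodes is
$$
\lambda_a(z)=\frac1q\Big(1+2\sum_{r=1}^{q-1}T_r(z_a)T_r(z)\Big).
$$
So $|\lambda_a|\le2$ on $[-1,1]$, and the coefficient $\kappa_a$ of $z^{q-1}$ in $\lambda_a$ satisfies $|\kappa_a|\le2^{q-1}/q$. Define
$$
\beta_a=\sum_{b=1}^q\int_0^{z_b}\lambda_a(z)\,dz+\frac{2^{-q}}q\kappa_a.
$$
Then $|\beta_a|\le2q+1$. For $1\le s\le q$, interpolation gives $z^{s-1}=\sum_az_a^{s-1}\lambda_a(z)$, and hence
$$
\sum_a\beta_az_a^{s-1}=\frac1s\sum_bz_b^s+\frac{2^{-q}}q\mathbf 1\{s=q\}. \tag{13}
$$

For $a,l\in[q]$, define the vector $y^{a,l}$ by
$$
y^{a,l}_j=\frac{z_a-q\beta_a\mathbf 1\{j=l\}}{8q^2}.
$$
Its coordinates have absolute value at most $(1+q+2q^2)/(8q^2)\le1/2$. For a set $I$ of size $s\ge1$,
$$
\sum_{a,l}\prod_{j\in I}y^{a,l}_j=(8q^2)^{-s}\,q\sum_a\big(z_a^s-s\beta_az_a^{s-1}\big).
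$$
By (13), this is zero for $s<q$ and equals $-q(16q^2)^{-q}$ for $s=q$. ∎

## EC.7 Proof of Lemma 6

We combine the classical counting argument for the Prouhet–Tarry–Escott problem (see Borwein and Ingalls 1994) with the sunflower lemma of Erdős and Rado (1960). That lemma states that any family of more than $n!(r-1)^n$ distinct sets of size $n$ contains $r$ sets whose pairwise intersections all equal one common kernel.

Take $r=q^2$ and $n=4M^2$, so that $X=(n^2r)^2$. The power sums of orders $1,\dots,M$ of an $n$-subset of $[X]$ take at most $(nX^M)^M\le X^{2M^2}$ joint values. The number of $n$-subsets is at least
$$
(X/n)^n=X^{2M^2}(nr)^n>X^{2M^2}\,n!\,(r-1)^n.
$$
So more than $n!(r-1)^n$ subsets share all these power sums, and $r$ of them form a sunflower. Removing the kernel leaves $r$ disjoint nonempty sets with equal sizes and equal power sums up to order $M$. ∎

## EC.8 Proof of Lemma 7

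For nonempty $I\subseteq K$, write $g_I=\prod_{j\in I}g_j$. Let $f$ be a polynomial of degree at most $M$. Since the tents have disjoint interiors,
$$
\int_0^1fg_I=\sum_b\Big(\prod_{j\in I}y_j^b\Big)\sum_{x\in P_b}\int_0^1f\,\tau_x^{|I|}.
$$
The tents are equally spaced translates of one another, so the last integral is a polynomial in $x$ of degree at most $M$. By Lemma 6, the inner sum does not depend on $b$. Lemma 5 then gives
$$
\int_0^1fg_I=0\qquad\text{for }\emptyset\ne I\subsetneq K. \tag{14}
$$

For $I=K$ and $f=1$, the same formula gives
$$
\gamma:=-\int_0^1g_K\ \ge\ q(16q^2)^{-q}\,\frac{2(4X)^{-q-1}}{q+1}\ \ge\ (64q^2X)^{-q-1}\ \ge\ \Delta. \tag{15}
$$
The last step uses $64q^2X=2^{14}q^6M^8\le(2M)^{14}$.

On each cell all the $g_j$ are multiples of one tent. For $i\in I$, this implies $g_i'\,g_{I\setminus\{i\}}=(g_I)'/|I|$ almost everywhere, where $g_\emptyset=1$. Since $g_I$ vanishes at $0$ and $1$, integration by parts gives
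$$
\int_0^1f\,g_i'\,g_{I\setminus\{i\}}=-\frac1{|I|}\int_0^1f'g_I. \tag{16}
$$

**Part 1.** Suppose first that $|S|\le M$ and $K\not\subseteq S$. Expand
$$
p_i(S)=\int_0^1\big(1+g_i'(u)\big)\prod_{j\in S_+\setminus\{i\}}\big(u+g_j(u)\big)\,du.
$$
The term with no perturbation is $1/(|S|+1)$. Every other nonzero term involves a nonempty proper subset of $K$ and a power of $u$ of degree at most $M$. Its integral vanishes by (14) and (16). So the choice distribution is exactly the null distribution.

Suppose next that $|S|>M$. On $[1/2,1]$ every $F_j(u)$ equals $u$, so this range contributes the same amount to $p_i(S)$ in both models. In either model, the contributions of $[0,1/2]$ are nonnegative and sum over $i$ to $2^{-|S|-1}$. The total variation distance is therefore at most $2^{-M}$.

**Part 2.** With the convention $p_1(S)=0$ when $1\notin S$, the chosen revenues give
$$
R(S)=\tfrac12+\tfrac12\big(p_1(S)-p_0(S)\big).
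$$
This is at most $1/2$ in the null model. By Part 1, a non-revealing $S$ has $R(S)\le1/2+2^{-M}$.

For $S=K$, only the unperturbed term and the term with $I=K$ survive in the expansion. Using (16),
$$
p_0(K)=\frac1{q+1}-\gamma,\qquad p_1(K)=\frac1{q+1}+\frac\gamma q.
$$
By (15), $R(K)\ge1/2+\Delta/2$.

Finally, $2M\le\sqrt N$ gives $\Delta\ge N^{-7(q+1)}\ge N^{-11q}$, while $2^{-M}\le N^{-20q}\le\Delta/4$. Hence $R(K)-R(S)\ge\Delta/4$. ∎
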